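# A $(\frac32+\varepsilon)$-Approximation Algorithm for All Convex Uncrossable Graph Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Williamson, building on work of Couëtoux, gave a $\frac32$-approximation algorithm for graph problems specified by downwards monotone 0-1 functions. Their method relies on the fact that a component that stops needing an edge never needs one again. We call a 0-1 function with this property *convex*. For each fixed $\varepsilon>0$ we give a deterministic polynomial-time $(\frac32+\varepsilon)$-approximation algorithm for every convex uncrossable function, given its minimal sets of value 1 and an oracle for its values. The class contains the downwards monotone problems, their versions with optional vertices, and the Steiner tree problem. To our knowledge, the best previous guarantee for the class was 2. The same guarantee holds for a more general problem, in which each component containing terminals opens a depot at a charge that does not increase as terminals are added.

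## 1 Introduction

Suppose we are given an undirected graph $G=(V,E)$ with edge costs $c(e)\ge0$, a set $R\subseteq V$ of terminals, and an integer $k$. We want a cheapest edge set in which every terminal lies in a component with at least $k$ terminals. When $R=V$ this is the constrained forest problem, and when $k=|R|$ it is the Steiner tree problem. Both extremes can be approximated within $\frac32$, by unrelated methods. We know of no earlier guarantee below 2 for the problem itself.

For $R=V$, Imielińska, Kalantari, and Khachiyan [11] gave a 2-approximation algorithm, and Couëtoux [4] improved the factor to $\frac32$. Both results extend to a class of problems. Let $h:2^V\to\{0,1\}$ satisfy $h(\emptyset)=h(V)=0$, and call $S$ *active* if $h(S)=1$. An edge set is feasible for $h$ if it contains an edge leaving every active set. The function is *downwards monotone* if all nonempty subsets of active sets are active. For such functions Goemans and Williamson [8] obtained the factor 2, and Davis and Williamson [6] the factor $\frac32$ (see also [5]). Ranjbarzadeh, Williamson, and Yaghoubizade [12] recently simplified the analysis.

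For the Steiner tree problem, Byrka, Grandoni, Rothvoß, and Sanità [3] obtained the factor $\ln4+\varepsilon$. Traub and Zenklusen [13] matched it by local search, with a potential function inspired by [7]. Two recent preprints [15, 16] report further improvements.

All these problems have *uncrossable* functions: if $A$ and $B$ are active, then either $A\cap B$ and $A\cup B$ are both active, or $A-B$ and $B-A$ are. Williamson, Goemans, Mihail, and Vazirani [14] gave a 2-approximation algorithm for uncrossable functions. Davis and Williamson observe that guarantees below 2 are rarely known for whole classes of problems. They also identify the property on which their method depends: once a component turns from active to inactive, it stays inactive. They propose the Steiner tree problem as the next case to study because it shares this property.

We say that $h$ is *convex* if it has the property for every way of growing a component. That is, whenever $A\subseteq B\subseteq C$ and both $A$ and $C$ are active, so is $B$. **We give a $(\frac32+\varepsilon)$-approximation algorithm for every convex uncrossable function**, assuming that we are given the minimal active sets and can evaluate $h$.

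For example, let $h(S)=h_0(S\cap R)$ with $h_0$ downwards monotone on $R$. This function is convex. It is also uncrossable: if the terminal sets of two active sets are nested, their intersection and union are active, and otherwise their differences are. The opening problem is of this form.

We in fact treat a more general problem, which we call the *depot forest problem*. An oracle gives a charge $\pi(X,v)\in[0,\infty]$ for serving a nonempty set $X\subseteq R$ from a depot at $v\in V$. Our only assumption is that

$$\pi(X,v)\ge\pi(Y,v)\qquad\text{whenever }X\subseteq Y. \tag{1}$$

The goal is to choose $F\subseteq E$ minimizing $c(F)+\pi(F)$, where

$$\pi(F)=\sum_{C}\ \min_{v\in C}\pi(C\cap R,v)$$

and $C$ ranges over the components of $(V,F)$ that contain a terminal. This covers location-design problems in which each such component needs both $k$ terminals and a depot, and depots may be opened at optional vertices. It also allows a shortage of terminals to be penalized rather than forbidden.

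Our algorithm follows the local search scheme of [13], and we borrow witness trees and their random construction from [3]. The new difficulty is that a tree may be acceptable only because of all its terminals together. Local search takes trees apart, so what remains of a tree must carry enough money to repair itself. This cost is not a sum over the remaining edges, and we handle it with the potential of Hart and Mas-Colell [10]. The main step is to show that the potential of any tree, repairs included, is at most $\frac32$ times its length. We cut the tree at its center, treat one half randomly and the other greedily, and show that a surplus of the random rule pays for every deficit of the greedy rule.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 discusses what remains open.

## 2 The algorithm

We describe the algorithm for the depot forest problem. We may assume that $G$ is connected, that $R\neq\emptyset$, and that the optimal value $\mathrm{OPT}$ is finite. Then $\pi(R,v)$ is finite for some $v$. Let $n=|V|$ and let $d$ be the shortest-path distance. Fix $0<\varepsilon\le1$ and set

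$$\eta=\varepsilon/10,\qquad b=2^{\lceil1/\eta\rceil},\qquad K=\lceil4b/\eta\rceil+1 .$$

**Pieces.** For $t\ge0$, join two terminals if their distance is at most $t$, and call the resulting components *$t$-clusters*. Let $N_t(X)$ be the union of the $t$-clusters that meet $X$. A *piece* consists of:

- a tree $T$ in the complete graph on $V$, with at most $K$ vertices, all of whose leaves are terminals (a single terminal is allowed);
- a threshold $t\ge0$ and a depot $v\in V$;
- a set of *loose* edges of $T$, each joining two terminals of the same $t$-cluster.

Loose edges have length 0, and any other edge $uu'$ has length $d(u,u')$. We write $\mathrm{len}(T)$ for the total length. The *blocks* of $T$ are the components left when the loose edges are deleted. If $X$ is the set of terminals of $T$, we put

$$\mathrm{fee}(T)=t+d(V(T),v)+\pi(N_t(X),v).$$

We use only pieces of finite fee. Rounding $t$ down to a distance between terminals, or to 0, changes no cluster and does not raise the fee. Thus polynomially many pieces suffice.

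**Witnesses.** Suppose $T$ has an edge. Suppress its nonterminals of degree two, and split those of degree more than three using edges of length zero. Every remaining nonterminal has degree three, and we call it a *fork*. We view each edge as a segment of its length.

Let $o$ be the midpoint of a longest leaf-to-leaf path, let $2\rho$ be the length of this path, and let $f_0$ be an edge of the path containing $o$. Hang $T$ from $o$. The *depth* of a point is its distance from $o$. Cutting $f_0$ at $o$ divides $T$ into two *sides*, each of maximum depth exactly $\rho$. A side's part of $f_0$ may have length zero.

A *marking* declares one side first and the other second, and marks one of the two child edges of each fork. For a node $u$, let $x(u)$ be the terminal reached by following marked edges downwards, so that $x(u)=u$ for a terminal. Let $r$ be a new vertex. The marking defines the following *witnesses*, which are edges on $R\cup\{r\}$. Each has a *route* in $T$.

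- Each edge $uu'$ that is neither marked nor loose gives the witness $\{x(u),x(u')\}$. Its route is the path of $T$ between these terminals. The edge $f_0$ counts as unmarked.
- The *root witness* is $e_r=\{r,x_0\}$, where $x_0=x(u)$ for the end $u$ of $f_0$ on the first side. Its route is the path from $x_0$ to $o$.

If $T$ is a single terminal $x_0$, it has only the root witness, and $\rho=0$. Contracting the marked edges shows that the nonroot witnesses form a spanning tree on the terminals of each block. Their routes contain no loose edge.

**The potential.** Let $A$ be a set of witnesses of a marked piece. A point is *covered* if it lies on the route of a member of $A$. Let $\mathrm{cov}(A)$ be the total length covered. Let $\mathrm{gap}(A)$ be the measure of the set of depths in $(0,\rho)$ at which some point is uncovered. Define

$$g(A)=\begin{cases}\mathrm{cov}(A)&\text{if }e_r\notin A,\\ \mathrm{cov}(A)+\mathrm{gap}(A)+\mathrm{fee}(T)&\text{if }e_r\in A.\end{cases}$$

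Let $A_p$ be the random subset that keeps each member of $A$ independently with probability $p$, and set

$$\varphi(A)=\int_0^1 \mathbb E[g(A_p)]\,\frac{dp}{p}.$$

Since $g(\emptyset)=0$ and $|A|\le K$, the integrand is a polynomial of bounded degree, and $\varphi(A)$ can be computed exactly.

An *offer* is a marked piece together with a subset $A$ of its witnesses; we refer to it by $A$. A *state* is a list of offers whose witnesses together form a spanning tree $W$ of $R\cup\{r\}$. Witnesses of different offers are always regarded as distinct edges. A witness $e$ in an offer $A$ of the state has weight $w(e)=\varphi(A)-\varphi(A-e)$.

> **Algorithm 1**
>
> 1. For each terminal, take a piece of least fee whose tree is that terminal alone. Their root witnesses form the initial state.
> 2. For each offer $B$, compute a set $D(B)\subseteq W$ of maximum weight such that $(W-D(B))\cup B$ is a spanning tree.
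> 3. If some $B$ has $w(D(B))-\varphi(B)>\eta\,w(W)/n$, delete the witnesses in $D(B)$ from their offers, add $B$ to the state, recompute the weights, and return to Step 2.
> 4. Convert the state into an edge set $F$ as in Lemma 2, and return $F$.

Since $B$ is a forest, Step 2 is a minimum spanning tree computation on $W$ with $B$ contracted.

## 3 Analysis of the algorithm

### 3.1 Some preliminaries

We first relate the weights to $g$ and $\varphi$.

**Lemma 1.** *The weights of an offer $A$ are nonnegative and satisfy $w(A)=g(A)$. Moreover, $\varphi(A)-\varphi(A-D)\ge w(D)$ for every $D\subseteq A$, and $g(A)\le\varphi(A)\le Kg(A)$.*

*Proof.* Call $s\in(0,\rho)$ *regular* if no node has depth $s$. Suppose there are $q_s$ points of regular depth $s$, of which $A$ covers $\mathrm{cov}_s(A)$. Then

$$g(A)=\mathrm{fee}(T)\,\mathbf 1[e_r\in A]+\int_0^\rho\min\{\mathrm{cov}_s(A)+\mathbf 1[e_r\in A],\ q_s\}\,ds .$$

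The minimum of a monotone submodular function and a constant is monotone and submodular, so $g$ has both properties. Conditioning on whether $e$ is kept gives

$$\varphi(A)-\varphi(A-e)=\int_0^1\mathbb E\big[g((A-e)_p+e)-g((A-e)_p)\big]\,dp. \tag{2}$$

This is nonnegative. Summed over $e\in A$, the integrand is the derivative of $\mathbb E[g(A_p)]$, so $w(A)=g(A)$.

By submodularity, (2) does not decrease when other members of $A$ are deleted. Deleting the members of $D$ one at a time therefore lowers $\varphi$ by at least $w(D)$. The case $D=A$ gives $\varphi(A)\ge g(A)$. Finally, $A_p$ is nonempty with probability at most $pK$, so $\mathbb E[g(A_p)]\le pKg(A)$. $\square$

Next we show that a state pays for a solution. As in [4, 6], the idea is that a component containing only part of an acceptable tree can use that tree to reach another component.

**Lemma 2.** *Given a state, we can find in polynomial time an edge set $F$ with $c(F)+\pi(F)\le w(W)$.*

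*Proof.* To *buy* a pair of vertices is to add a shortest path between them to $F$. For each offer $A$, first buy the edges of its tree that lie on routes of its nonroot witnesses. This costs at most $g(A-e_r)$. If $e_r\in A$, also place a *token* of value $g(A)-g(A-e_r)$ at $x_0$. By Lemma 1, the purchases and the tokens total at most $w(W)$.

Consider a token, its tree $T$, and any vertex $a$ of $T$. The path from $x_0$ to $a$ lies in the union of the root route and the downward path from $o$ to $a$. The unbought part of the root route has length $\mathrm{cov}(A)-\mathrm{cov}(A-e_r)$. The downward path has at most one point of each regular depth, so its part not covered by $A$ has length at most $\mathrm{gap}(A)$. Hence:

$$\text{the token pays for }\mathrm{fee}(T)\text{ and the unbought edges of any one path of }T\text{ from }x_0. \tag{3}$$

We maintain the invariant that each component of $(V,F)$ containing a terminal has an open depot or an unspent token. This holds initially because $W$ connects every terminal to $r$. While such a component $C$ has no open depot, we spend one of its tokens. Let $T$, $X$, $t$, $v$ and $x_0$ belong to this token, and apply the first case that fits.

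*Case 1: some terminal outside $C$ is within distance $t$ of a terminal in $C$.* Buy this pair, at cost at most $t\le\mathrm{fee}(T)$.

In the remaining cases, $C\cap R$ is a union of $t$-clusters.

*Case 2: $X\not\subseteq C$.* Follow a path of $T$ from $x_0$ towards a terminal outside $C$. Let $z$ be the first terminal outside $C$ on this path, and let $y$ be the terminal before it. These two lie in different $t$-clusters and have no terminal between them, so the stretch from $y$ to $z$ has no loose edge. Buy its unbought edges, using (3).

*Case 3: $X\subseteq C$.* Then $N_t(X)\subseteq C$. Let $a$ be a vertex of $T$ nearest to $v$, and let $y$ be the last terminal on the path from $x_0$ to $a$. The stretch from $y$ to $a$ has no loose edge. Buy its unbought edges and the pair $av$, then open a depot at $v$ and pay $\pi(N_t(X),v)$. By (3), the token suffices.

In Cases 1 and 2, $C$ merges with another component that has an open depot or an unspent token. In Case 3 it obtains a depot. So the invariant is preserved, and the process ends because each step spends a token. Every final component containing a terminal then contains some depot $v$ together with the set $N_t(X)$ for which we paid. By (1), that payment covers its charge. $\square$

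The following exchange property of spanning trees is standard.

**Lemma 3.** *If the witnesses of offers $B_1,\dots,B_m$ together connect $R\cup\{r\}$, then $\sum_iw(D(B_i))\ge w(W)$.*

*Proof.* For $\theta\ge0$, let $W_\theta=\{e\in W:w(e)\le\theta\}$, and let $\kappa$ count components on $R\cup\{r\}$. By Kruskal's algorithm, $D(B_i)$ has $\kappa(W_\theta)-\kappa(W_\theta\cup B_i)$ edges of weight greater than $\theta$. The rank function of a graphic matroid is submodular, so these numbers sum to at least $\kappa(W_\theta)-1=|W-W_\theta|$. Now integrate over $\theta$. $\square$

To break an optimal solution into pieces we use a theorem of Borchers and Du [2]. Suppose a set $Y$ of at least two vertices is connected by a tree of cost $L$. Then there are trees of total cost at most $(1+1/\lfloor\log_2b\rfloor)L$, each containing between 2 and $b$ vertices of $Y$, whose intersections with $Y$ form a connected hypergraph on $Y$. After pruning and shortcutting in the metric $d$, each tree has its leaves in $Y$ and has at most $2b$ vertices.

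**Lemma 4.** *Let $Q$ be a connected subgraph of $G$ with terminal set $X^*\ne\emptyset$, and let $v^*$ be a vertex of $Q$. There are pieces $T_0,\dots,T_m$ with*

$$\frac32\sum_{i=0}^m\mathrm{len}(T_i)+\mathrm{fee}(T_0)\le\Big(\frac32+4\eta\Big)c(Q)+\pi(X^*,v^*)$$

*such that, under any markings, the witnesses of $T_0$ and the nonroot witnesses of $T_1,\dots,T_m$ connect $X^*\cup\{r\}$.*

*Proof.* Let $t=\eta\,c(Q)$, and let $x\in X^*$ be nearest to $v^*$. Put $Y=X^*$ if $d(x,v^*)\le t$, and $Y=X^*\cup\{v^*\}$ otherwise. Apply the theorem to $Y$, taking no trees if $|Y|=1$. The total cost is at most $(1+\eta)c(Q)$.

Call a tree *heavy* if it costs more than $t$, and *light* otherwise. There are at most $2/\eta$ heavy trees. If $Y\ne X^*$, every tree containing $v^*$ is heavy. Thus the vertices of $Y$ in a light tree are terminals of a single $t$-cluster. The light trees become $T_1,\dots,T_m$. They have no loose edges, and we give them any threshold and depot that make their fees finite.

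Let $U$ consist of $x$ and the vertices of the heavy trees, so that $|U|\le K$. Every terminal of $X^*$ is joined to $U\cap X^*$ by a chain of light trees, possibly empty. Hence $X^*\subseteq N_t(U\cap R)$.

Take a maximal forest in the union of the heavy trees. A chain of light trees stays in one $t$-cluster and the hypergraph is connected, so loose edges extend this forest to a tree on $U$. Repeatedly delete nonterminal leaves. The result is $T_0$, with threshold $t$ and depot $v^*$.

The terminals of a heavy tree lie in one block of $T_0$, and heavy trees that share a vertex give the same block. So the nonroot witnesses connect $X^*$. Each block contains a terminal of $X^*$, so the root witness of $T_0$ attaches $r$.

If $Y=X^*$, then $d(V(T_0),v^*)\le t$. Otherwise $v^*\in U$, and $d(V(T_0),v^*)$ is at most the length deleted when pruning leaves. In either case, (1) bounds the left side of the claimed inequality by $\frac32(1+\eta)c(Q)+2t+\pi(X^*,v^*)$. $\square$

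### 3.2 Proof of the performance guarantee

The factor $\frac32$ comes from the next lemma, whose proof we postpone.

**Lemma 5.** *Every piece $T$ has a marking whose full set $A$ of witnesses satisfies*

$$\varphi(A)\le\frac32\,\mathrm{len}(T)+\mathrm{fee}(T).$$

By (2), the root witness has weight at least $\mathrm{fee}(T)$. The same marking therefore gives $\varphi(A-e_r)\le\frac32\mathrm{len}(T)$.

**Theorem 1.** *Fix $0<\varepsilon\le1$, and let $\pi$ satisfy (1) and be given by a value oracle. Algorithm 1 runs in polynomial time and returns an edge set $F$ such that, for every $F^*\subseteq E$,*

$$c(F)+\pi(F)\le\Big(\frac32+\varepsilon\Big)c(F^*)+(1+\varepsilon)\,\pi(F^*).$$

*Proof.* We may assume that $\pi(F^*)$ is finite. Apply Lemma 4 to each component of $F^*$ containing a terminal, with its best depot, and mark the pieces as in Lemma 5. This gives offers $B_i$ that connect $R\cup\{r\}$ and satisfy

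$$\sum_i\varphi(B_i)\le\Big(\frac32+4\eta\Big)c(F^*)+\pi(F^*).$$

After discarding redundant offers, at most $n$ remain. For the final state, Lemma 3 and the stopping rule give

$$w(W)\le\sum_iw(D(B_i))\le\sum_i\varphi(B_i)+\eta\,w(W).$$

The guarantee follows from Lemma 2, since $(\frac32+4\eta)/(1-\eta)\le\frac32+\varepsilon$ and $1/(1-\eta)\le1+\varepsilon$.

For the running time, let $\Phi$ be the sum of $\varphi$ over the offers of the state. Suppose a terminal lies in a component $Q$ of an optimal solution, with depot $v^*$. Its one-vertex piece with threshold $c(Q)$ and depot $v^*$ has fee at most $2\,\mathrm{OPT}$. So initially $\Phi\le2n\,\mathrm{OPT}$, and no exchange occurs if $\mathrm{OPT}=0$.

By Lemma 1, each exchange lowers $\Phi$ by more than $\eta\,w(W)/n\ge\eta\Phi/(nK)$. By Lemmas 1 and 2, we always have $\Phi\ge w(W)\ge\mathrm{OPT}$. Hence there are $O(\eta^{-1}Kn\log(2n))$ exchanges, each taking polynomial time. $\square$

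**Theorem 2.** *For each fixed $\varepsilon>0$ there is a deterministic polynomial-time $(\frac32+\varepsilon)$-approximation algorithm for finding a minimum-cost edge set feasible for a convex uncrossable 0-1 function $h$, given the minimal active sets and a value oracle for $h$.*

*Proof.* Let $M$ be a minimal active set. No active set $S$ splits $M$, since both $M\cap S$ and $M-S$ would be inactive, contrary to uncrossability. So the minimal active sets are disjoint, and we can contract each to a vertex without changing the problem. Let $R$ be the set of these vertices. Every terminal is active by itself, and every active set contains a terminal.

Set $\pi(X,v)=\infty$ if $X\cup\{v\}$ is active, and $\pi(X,v)=0$ otherwise. Convexity gives (1).

Let $C$ be a set with $X=C\cap R\ne\emptyset$. We claim that $C$ is active exactly when $X\cup\{v\}$ is active for all $v\in C$. One direction is convexity. For the other, the difference of two active sets with the same terminals contains no terminal, so their union is active by uncrossability.

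Thus $\pi(F)=0$ if no component of $(V,F)$ is active, and $\pi(F)=\infty$ otherwise. An active component makes $F$ infeasible. Conversely, an active set that no edge of $F$ leaves contains a component with a terminal, and this component is active by convexity. So the feasible sets are those with $\pi(F)=0$, and Theorem 1 applies. $\square$

It remains to prove Lemma 5. As a first example, let $T$ be a single edge of length 1, and ignore the fee. There are two witnesses, and every nonempty set of them has $g=1$. Hence $\varphi=\int_0^1(2-p)\,dp=\frac32$. This corresponds to a good edge in Couëtoux's algorithm, and it shows that the lemma is tight.

In general we argue one depth at a time. A *strand* of a side consists of an unmarked edge followed by the marked edges leading from its lower end down to a terminal. The *top strand* begins with the side's part of $f_0$. A strand that starts at a fork is a *child* of the strand passing through that fork. Each strand of positive length has its own witness, namely that of its unmarked edge. The definition of the routes gives the following.

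**Observation 1.** *Let $z$ be a point of regular depth on a strand $\sigma$. The nonroot witnesses whose routes contain $z$ are that of $\sigma$ and those of the children of $\sigma$ that start above $z$. The root route contains $z$ exactly when $\sigma$ is the top strand of the first side.*

We use two rules for marking a side.

- The *random rule* marks a uniformly random child edge at each fork, independently.
- The *greedy rule* marks a child edge that leads to a nearest terminal below the fork.

Fix a side $L$ and a regular depth $s$, and let $q\ge1$ be the number of points of $L$ at depth $s$. Under the greedy rule, a child strand ends at least as deep as its parent. So if a strand meets depth $s$, then so do all its children that start above $s$. The child relation makes the $q$ points into a rooted forest, which we call the *greedy forest*. The nonroot witnesses through a point are exactly its own and those of its children in this forest.

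Call $s$ *crowded* for $L$ if $q\ge3$ and the greedy forest is a single tree. Put

$$\gamma(L,s)=\begin{cases}\frac1{12}+\frac{q-3}{30}&\text{if }s\text{ is crowded for }L,\\0&\text{otherwise.}\end{cases}$$

Under any marking, let the *load* $\ell(z)$ be the number of routes through $z$, including the root route. Keep the root witness, and keep every other witness independently with probability $p$. Let $N$ be the number of uncovered points among our $q$ points. With $H_i=1+\frac12+\dots+\frac1i$, define

$$\begin{aligned}\alpha(L,s)&=\sum_zH_{\ell(z)}+\int_0^1p\,\Pr[N\ge1]\,dp&&\text{when }L\text{ is the first side},\\ \beta(L,s)&=\sum_zH_{\ell(z)}+\int_0^1\Pr[N\ge1]\,dp&&\text{when }L\text{ is the second side},\end{aligned}$$

where the sums are over the $q$ points. Both quantities depend only on the marks in $L$. We will repeatedly use the identity $\int_0^1p^i(1-p)^j\,dp=i!\,j!/(i+j+1)!$.

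**Lemma 6.** *Let $L_1$ be the first side, and let the second side $L_2$ be marked greedily. Then the full set $A$ of witnesses satisfies*

$$\varphi(A)\le\mathrm{fee}(T)+\int_0^\rho\big(\alpha(L_1,s)+\beta(L_2,s)\big)\,ds .$$

*Proof.* Through the term $\mathrm{cov}$, a point of load $\ell$ contributes $\int_0^1(1-(1-p)^\ell)\,dp/p=H_\ell$. The other terms are present only when $e_r$ is kept, and the probability $p$ of this event cancels the factor $1/p$. So the fee contributes $\mathrm{fee}(T)$.

Fix a regular $s$. Let $u_i(p)$ be the probability that all points of $L_i$ at depth $s$ are covered, given that $e_r$ is kept. Only the witness of $f_0$ has a route on both sides, and on $L_1$ that route is already covered by $e_r$. The two events are therefore independent, and depth $s$ contributes $\int_0^1(1-u_1u_2)\,dp$ through the term $\mathrm{gap}$.

A leaf of the greedy forest of $L_2$ has load 1, so $u_2\le p$. Hence

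$$1-u_1u_2=(1-u_2)+u_2(1-u_1)\le(1-u_2)+p(1-u_1).\qquad\square$$

The next two lemmas give the deficit of the greedy rule and the surplus of the random rule.

**Lemma 7.** *Under the greedy rule, $\beta(L,s)\le\frac32q+\gamma(L,s)$.*

*Proof.* A point with $j$ children in the greedy forest has load $j+1$, and

$$H_{j+1}\le1+\frac j2-\frac{\max(j-1,0)}6. \tag{4}$$

If the forest has at least two trees, there are at most $q-2$ children in all. Then $\sum_zH_{\ell(z)}\le\frac32q-1$, and the integral in $\beta$ is at most 1, as required.

So suppose the forest is one tree with $\lambda$ leaves. The numbers $j$ sum to $q-1$, and the numbers $\max(j-1,0)$ sum to $\lambda-1$. By (4),

$$\sum_zH_{\ell(z)}\le\frac32q-\frac12-\frac{\lambda-1}6. \tag{5}$$

Suppose first that $\lambda\ge2$, so that $s$ is crowded. Some leaf is uncovered with probability $1-p^\lambda$. For each other point, the probability that it is uncovered while all leaves are covered is at most $p^2(1-p)^2$. So

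$$\int_0^1\Pr[N\ge1]\,dp\le\frac\lambda{\lambda+1}+\frac{q-\lambda}{30}\le\frac12+\frac{\lambda-1}6+\frac{q-2}{30}.$$

Since $(q-2)/30\le\gamma(L,s)$, the claim follows from (5).

Now suppose that $\lambda=1$. The tree is a path $z_1,\dots,z_q$, starting at the leaf. Let $e_i$ be the witness of the strand of $z_i$. Then $z_1$ is covered only by $e_1$, and $z_i$ only by $e_{i-1}$ and $e_i$ for $i\ge2$. Consider the least $i$ for which $z_i$ is uncovered.

- The value $i=1$ has probability $1-p$.
- The value $i=2$ is impossible.
- The value $i=3$ has probability $p(1-p)^2$.
- A value $i\ge4$ requires keeping $e_1,e_{i-2}$ and losing $e_{i-1},e_i$. It has probability at most $p^2(1-p)^2$.

The integral is thus $\frac12$ if $q\le2$, and at most $\frac12+\frac1{12}+\frac{q-3}{30}$ otherwise. Again (5) gives the claim. $\square$

**Lemma 8.** *Under the random rule, the expected value of $\alpha(L,s)$ is at most $\frac32q-\gamma(L,s)$.*

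*Proof.* Fix the marks for the moment, and write $\mathbf 1[N\ge1]=N-\max(N-1,0)$. A point on the root route is always covered. Any other point of load $i$ is uncovered with probability $(1-p)^i$. Put

$$a_i=H_i+\frac1{(i+1)(i+2)},\qquad \Delta=\int_0^1p\,\mathbb E[\max(N-1,0)]\,dp .$$

Then $\alpha(L,s)=\sum_z\psi(z)-\Delta$, where $\psi(z)=H_{\ell(z)}$ on the root route and $\psi(z)=a_{\ell(z)}$ elsewhere. We show that each $\psi(z)$ has expectation at most $\frac32$, and that $\Delta\ge\gamma(L,s)$ for every choice of marks.

Walk up from $z$ until the first terminal or $o$, and suppose the walk passes $j$ forks. For $1\le i\le j$, the strand of $z$ starts at the $i$th of these forks with probability $2^{-i}$. In that case $\psi(z)=a_i$ by Observation 1.

With the remaining probability $2^{-j}$, the strand passes through all $j$ forks. Then $\psi(z)=H_{j+2}$ if the walk ended at $o$, and $\psi(z)=a_{j+1}\le H_{j+2}$ if it ended at a terminal. So the expectation of $\psi(z)$ is at most

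$$\sum_{i=1}^j2^{-i}a_i+2^{-j}H_{j+2}.$$

Since $a_{j+1}+H_{j+3}=2H_{j+2}$, this expression does not depend on $j$. At $j=0$ it equals $H_2=\frac32$.

Clearly $\Delta\ge0$, so it remains to treat a crowded depth $s$. Let $f$ be the first edge of the strand at the root of the greedy tree. Consider the subtree formed by $f$ and everything below it, cut off at depth $s$. It contains all $q$ points. Following child strands downwards shows that every greedy strand in this subtree reaches depth $s$. So the subtree has no terminal except possibly the upper end of $f$, and it has exactly $q-1$ forks.

Now take any marks. Each of these $q-1$ forks starts a strand, which reaches depth $s$ because it meets no terminal on the way. This gives $q-1$ points off the root route. They form a forest under the child relation, and the witnesses through each are its own and those of its children.

Choose a leaf $z_1$ of this forest, with witness $e_1$, and delete it. For each of the remaining $q-2$ points $z$, let $\ell'(z)$ be one plus its number of remaining children. This is the number of witnesses through $z$ other than $e_1$. So $z_1$ and $z$ are both uncovered with probability $(1-p)^{\ell'(z)+1}$, and

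$$\mathbb E[\max(N-1,0)]\ge\sum_{z}(1-p)^{\ell'(z)+1},$$

where the sum is over these $q-2$ points.

The values $\ell'(z)$ sum to at most $2(q-2)-1$, and one of them equals 1. The other $q-3$ therefore sum to at most $2(q-3)$. Since $(1-p)^{\ell+1}$ is convex and nonincreasing in $\ell$,

$$\Delta\ge\int_0^1p\big[(1-p)^2+(q-3)(1-p)^3\big]\,dp=\frac1{12}+\frac{q-3}{20}\ge\gamma(L,s).\qquad\square$$

The deficit and the surplus belong to the same side, so they cancel once the sides trade roles.

*Proof of Lemma 5.* If $\rho=0$, then $\varphi(A)=\mathrm{fee}(T)$. Otherwise, choose the first side by a fair coin. Mark it by the random rule, and mark the other side by the greedy rule. At a regular depth $s$, a side $L$ with $q$ points contributes $\alpha(L,s)$ or $\beta(L,s)$ to the bound of Lemma 6, each with probability $\frac12$. By Lemmas 7 and 8, its expected contribution is at most

$$\frac12\Big(\frac32q-\gamma(L,s)\Big)+\frac12\Big(\frac32q+\gamma(L,s)\Big)=\frac32q .$$

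Integrating the number of points over all depths and both sides gives $\mathrm{len}(T)$. So the expected value of $\varphi(A)$ is at most $\frac32\mathrm{len}(T)+\mathrm{fee}(T)$, and some marking does at least as well. $\square$

Algorithm 1 examines every marking of every piece, so randomness is used only in the analysis.

## 4 Conclusion

The factor $\frac32$ for downwards monotone functions extends, up to $\varepsilon$, to every uncrossable function under which components cannot become active again. Convexity alone is not enough. Declare a set active if it contains a fixed root and misses one of several given groups. This function is convex and models the group Steiner tree problem, which contains set cover and so has no constant-factor approximation unless P = NP.

We have not been able to remove convexity. Our result does not cover general proper functions or the Steiner forest problem, for which guarantees below 2 were obtained by other methods [1, 9]. The obstacle lies in Lemma 2: for these problems, attaching an unsatisfied component to a satisfied one does not satisfy it. We leave open whether every uncrossable function admits a guarantee below 2.

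Our algorithm is also far slower than Couëtoux's, since the exponent of its running time is exponential in $1/\varepsilon$. It would be interesting to reach $\frac32$ for convex uncrossable functions with an algorithm as simple as his, or to match the best Steiner tree guarantee on the whole class.

## References

1. Ahmadi, A., Gholami, I., Hajiaghayi, M.T., Jabbarzade, P., Mahdavi, M.: Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest. In: FOCS 2025, pp. 373–444 (2025)
2. Borchers, A., Du, D.-Z.: The $k$-Steiner ratio in graphs. SIAM Journal on Computing 26, 857–869 (1997)
3. Byrka, J., Grandoni, F., Rothvoß, T., Sanità, L.: Steiner tree approximation via iterative randomized rounding. Journal of the ACM 60, Article 6 (2013)
4. Couëtoux, B.: A $\frac32$ approximation for a constrained forest problem. In: ESA 2011, LNCS 6942, pp. 652–663 (2011)
5. Couëtoux, B., Davis, J.M., Williamson, D.P.: A $\frac32$-approximation algorithm for some minimum-cost graph problems. Mathematical Programming 150, 19–34 (2015)
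6. Davis, J.M., Williamson, D.P.: A dual-fitting $\frac32$-approximation algorithm for some minimum-cost graph problems. In: ESA 2012, LNCS 7501, pp. 373–382 (2012)
7. Goemans, M.X., Olver, N., Rothvoß, T., Zenklusen, R.: Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In: STOC 2012 (2012)
8. Goemans, M.X., Williamson, D.P.: Approximating minimum-cost graph problems with spanning tree edges. Operations Research Letters 16, 183–189 (1994)
9. Gupta, A., Traub, V.: Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460
10. Hart, S., Mas-Colell, A.: Potential, value, and consistency. Econometrica 57, 589–614 (1989)
11. Imielińska, C., Kalantari, B., Khachiyan, L.: A greedy heuristic for a minimum-weight forest problem. Operations Research Letters 14, 65–71 (1993)
12. Ranjbarzadeh, S., Williamson, D.P., Yaghoubizade, H.: A simplified analysis of the good-bad 3/2-approximation algorithm for some minimum-cost graph problems. arXiv:2608.29274
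13. Traub, V., Zenklusen, R.: Local search for weighted tree augmentation and Steiner tree. In: SODA 2022; arXiv:2107.07403
14. Williamson, D.P., Goemans, M.X., Mihail, M., Vazirani, V.V.: A primal-dual approximation algorithm for generalized Steiner network problems. Combinatorica 15, 435–454 (1995)
15. From Steiner forest to Steiner tree: breaking the ln 4 barrier. Preprint, arXiv:2612.21415
16. An improved Steiner tree approximation algorithm. Preprint, arXiv:2612.27841
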